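# When Dwell Time Stops Helping: Sharp Chatter Thresholds for Affine Movement Primitives with a Common Linear Part

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot that switches among movement primitives can be kept safe by limiting the average switching rate and the length $N_0$ of bursts of switches. We determine how much the rate limit can contribute when the primitives are discrete-time affine systems with a common stable linear part, and the disturbances are additive. The answer is governed by $\nu=\sum_j|1-z_j|/(1-|z_j|)$, where the $z_j$ are the roots of the minimal polynomial. If the Lyapunov functions are equal powers of norms, the dwell-time condition in the safety theorem of Veer and Poulakakis can be deleted once $N_0\ge C\nu$. For motions starting at rest, any convex set that is safe under some average dwell time becomes safe under arbitrary switching after a relative enlargement of $C\min\{\nu/N_0,\nu^2/N_0^2\}$. The constant $C$ is absolute, and both bounds have the optimal order in the worst case. For spectra in $[0,1)$, a finite $N_0$ makes the enlargement unnecessary. With $m$ primitives, its worst-case value is $m-1$ in dimension two, $2m-2$ in dimension three, and $\Theta(m\,\alpha(m))$ in dimension four, where $\alpha$ is the inverse Ackermann function.

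## I. Introduction

A robot that follows a human partner must change its motion when the partner asks. If its motions come from a library of stable primitives, each change moves the equilibrium and starts a new transient. These transients can accumulate. The usual remedy is an average dwell-time constraint [3], which permits a burst of $N_0$ switches and then one switch per $N_{\rm a}$ steps. This makes the robot less responsive, so one would like to know what it buys.

Veer and Poulakakis [1], building on [2], compute a safe pair $(N_0,N_{\rm a})$ from Lyapunov functions of the undisturbed primitives, and prove that it stays safe under small disturbances. Later work describes the limit sets of slow switching among distinct equilibria [4] and the attractors of switched affine systems [5]. For a common equilibrium there are converse Lyapunov theorems under average dwell time [6]. To our knowledge, none of this work bounds how much safer a rate-limited supervisor can be than an unrestricted one.

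Optimal control gives partial answers. For a linear system of order $n$ with real eigenvalues and a scalar input, Feldbaum's theorem limits extremal controls to $n-1$ switches [7]. Such bounds have been used to prove stability under arbitrary switching [8]. With complex eigenvalues, the number of switches can grow with the horizon [9]. Piecewise constant controls approximate linear reachable sets to second order [10], but the constants depend on the matrices, the input set and the horizon. Such estimates do not locate the burst length at which the rate limit loses its effect.

This paper locates it for affine primitives with a common linear part. The class contains spring–damper primitives with common gains and different goals [11], and it is the first-order model of a smooth family of nearby gaits. The bounds in Theorems 1 and 2 depend only on the spectrum. They involve neither the number of primitives, nor the conditioning of the eigenvectors, nor the shape of the convex safe set. Theorem 3 shows that the exact threshold is instead governed by Davenport–Schinzel sequences.

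## II. Overview: Switching and the Length of an Orbit

The farthest excursion of the state in a given direction is the length of an orbit of the adjoint system, measured by the support function of the equilibria. If only $N_0$ switches are allowed, the excursion is the length of the longest inscribed polygon with $N_0+1$ edges. No average dwell time forbids these signals. Dwell time can therefore buy at most the difference between the two lengths.

Arbitrary equilibria lead to arbitrary norms, so our main tool is an estimate valid in every norm. Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line.

**Proposition 1.** *Let $T$ be a linear operator on a finite-dimensional normed space, with $\|T\|\le1$. If $\prod_{j=1}^r(z-z_j)$ annihilates $T$ and all $|z_j|<1$, then*
$$\sum_{t\ge0}\|T^t-T^{t+1}\|\le C\sum_{j=1}^r\frac{|1-z_j|}{1-|z_j|}.$$

The closest results we know are the spectral bounds on $\|T^t\|$ in [12] and the resolvent bound in [13]. Combining the latter with the Boyd–Doyle inequality [14] gives order $r^2\max_j|1-z_j|/(1-|z_j|)$ for a single scalar output. Proposition 1 saves at least a factor $r$ and holds in operator norm.

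## III. Safe Switching without Dwell Time

### A. Library of Motion Primitives

Let $\mathcal P$ have $m\ge2$ elements, and let $A\in\mathbb R^{n\times n}$ have spectral radius less than one. A *library* consists of the maps
$$f_p(x)=x_p^*+A(x-x_p^*),\qquad p\in\mathcal P. \tag{1}$$
It generates the switched system $x_{k+1}=f_{\sigma(k)}(x_k)+d_k$. Let $z_1,\dots,z_r$ be the roots of the minimal polynomial of $A$, with multiplicity, and set
$$\nu:=\sum_{j=1}^r\frac{|1-z_j|}{1-|z_j|}\ \ge r .$$
If the spectrum lies in $[0,1)$, then $\nu=r$, however slowly the primitives converge.

A switch occurs at $k\ge1$ if $\sigma(k)\ne\sigma(k-1)$. The class $\mathcal S(N_0,N_{\rm a})$ contains the signals with at most $N_0+L/N_{\rm a}$ switches in any $L$ consecutive instants. The *chatter bound* $N_0$ is a nonnegative integer.

**Definition 1.** Let $\delta\ge0$. A library is *$\delta$-safe in $K$* for a class of signals if every solution that starts at rest, $x_0=x^*_{\sigma(0)}$, with $\sigma$ in the class and $\sup_k|d_k|\le\delta$, remains in $K$.

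For $N\le\infty$, let $\mathcal R_N$ be the closed convex hull of the states reached from rest, without disturbances, using at most $N$ switches. Extending $\sigma$ to negative times by $\sigma(0)$, such a state equals $\sum_{t\ge0}A^t(I-A)x^*_{\sigma(k-1-t)}$. Hence $\mathcal R_N$ is compact, with support function
$$H_N(\xi)=\sup_{p(\cdot)}\sum_{t\ge0}\langle v_t,x^*_{p(t)}\rangle,\qquad v_t:=(I-A^\top)(A^\top)^t\xi . \tag{2}$$
The supremum is over words $p:\mathbb Z_+\to\mathcal P$ with at most $N$ changes. Let $\mathcal E$ be the set of finite sums $\sum_tA^td_t$ with $|d_t|\le\delta$.

**Lemma 1.** *Let $K$ be closed and convex.*

*(i) If the library is $\delta$-safe in $K$ for $\mathcal S(N_0,N_{\rm a})$, then $\mathcal R_{N_0}+\mathcal E\subset K$.*

*(ii) If $\mathcal R_{N_0}\subset\operatorname{int}K$, the library is $\delta$-safe in $K$ for $\mathcal S(N_0,N_{\rm a})$, for some $\delta>0$ and some $N_{\rm a}$.*

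*Proof.* (i) A signal with at most $N_0$ switches is admissible. It may begin with an arbitrarily long constant stretch, during which disturbances act. Now use superposition, and the closedness and convexity of $K$.

(ii) If $L<N_{\rm a}$, the last $L$ instants contain at most $N_0$ switches. Making the earlier part of the signal constant and removing the disturbance gives a point of $\mathcal R_{N_0}$. The change in the state tends to zero uniformly as $L\to\infty$ and $\delta\to0$. ∎

Part (ii) is an elementary instance of the slow-switching limit studied in [4].

### B. Removing the Dwell-Time Condition

We first recall the result of [1]. Let $V_p$ be Lyapunov functions with $V_p(f_p(x))\le\lambda V_p(x)$, $0<\lambda<1$, and let $\mathcal B_p$ be a sublevel set of $V_p$. For $\kappa>0$, write $\mathcal M_p(\kappa)=\{V_p\le\kappa\}$ and $\mathcal M(\kappa)=\bigcup_p\mathcal M_p(\kappa)$. Define
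$$\omega=\max_p\max_{\mathcal M(\kappa)}V_p,\qquad \mu=\max_{p,q}\ \max_{\mathcal B_p\setminus\operatorname{int}\mathcal M_p(\kappa)}V_q/V_p ,$$
and suppose that
$$\mathcal M(\mu^{N_0}\omega)\subset\bigcap_p\operatorname{int}\mathcal B_p . \tag{3}$$
By [1, Theorem 1], solutions starting in $\bigcap_p\mathcal M_p(\omega)$ stay in $\bigcap_p\mathcal B_p$ under small disturbances, provided that $\sigma\in\mathcal S(N_0,N_{\rm a})$ with $N_{\rm a}>\ln\mu/\ln(1/\lambda)$.

**Theorem 1.** *Consider a library (1) with $V_p(x)=\|x-x_p^*\|_{(p)}^a$, where $a>0$ and the $\|\cdot\|_{(p)}$ are arbitrary norms. Suppose that (3) holds with $N_0\ge C\nu$. Then there is $\delta>0$ such that, for every switching signal and all disturbances bounded by $\delta$, solutions starting in $\bigcap_p\mathcal M_p(\omega)$ stay in $\bigcap_p\mathcal B_p$. Undisturbed solutions stay in $\mathcal M(\mu^{N_0}\omega)$.*

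Quadratic Lyapunov functions are the case $a=2$ with ellipsoidal norms. Example 1 shows that the conclusion can fail whenever $1\le N_0\le\nu/14$.

### C. A Lower Bound for Every Convex Trapping Set

The next result does not depend on how safety was established. It limits every improvement of [1] that produces a convex trapping set.

**Theorem 2.** *Let $N_0\ge1$.*

*(i) Suppose that a library (1) is $\delta$-safe in a closed convex set $K$ for $\mathcal S(N_0,N_{\rm a})$, for some $N_{\rm a}$. Then it is $\delta$-safe in $K+\varepsilon(K-K)$ for all switching signals, where*
$$\varepsilon=C\min\{\nu/N_0,\ \nu^2/N_0^2\}.$$

*(ii) For every $\nu_0\ge3$, there is a planar library with $\nu\le\nu_0$ that satisfies the hypothesis of (i), with $K$ a disk and $\delta>0$, and for which the conclusion requires $\varepsilon\ge c\min\{\nu_0/N_0,\nu_0^2/N_0^2\}$.*

**Remark 1.** Part (i) extends to nonlinear maps $g_p$ that fix $x_p^*$ and satisfy $|g_p-f_p|\le\eta\le\delta/2$ on $K'=K+\varepsilon(K-K)$. While a solution of either system stays in $K'$, it is a solution of the other with disturbances larger by at most $\eta$. Apply this twice, by induction on $k$. If $\{g_p\}$ is $\delta$-safe in $K$ for $\mathcal S(N_0,N_{\rm a})$, it follows that $\{g_p\}$ is $(\delta-2\eta)$-safe in $K'$ for all signals.

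### D. The Exact Threshold

**Definition 2.** The *critical chatter bound* $N^*$ of a library is the least $N_0\ge0$ for which the implication in Theorem 2(i) holds with $\varepsilon=0$ for all $K$, $\delta$ and $N_{\rm a}$. If there is none, $N^*=\infty$.

Let $\mathrm{DS}_s(m)$ be the greatest length of a word on $m$ letters with no equal adjacent letters and no alternating subsequence $p\,q\,p\,q\cdots$ of length $s+2$. It is known that $\mathrm{DS}_1(m)=m$, $\mathrm{DS}_2(m)=2m-1$ and $\mathrm{DS}_3(m)=\Theta(m\,\alpha(m))$ [15], [16].

**Theorem 3.** *(i) If $A$ has an eigenvalue outside $[0,1)$, some library of two primitives with linear part $A$ has $N^*=\infty$.*

*(ii) For $r\ge2$, let $N^*(r,m)$ be the largest $N^*$ over libraries of $m$ primitives whose linear part has spectrum in $[0,1)$ and minimal polynomial of degree at most $r$. Then*
$$\max\{(r-1)(m-1),\ c\lfloor r/4\rfloor\, m\,\alpha(m)\}\le N^*(r,m)\le \mathrm{DS}_{r-1}(m)-1 .$$
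*The lower bounds are realized in $\mathbb R^r$. In particular,*
$$N^*(2,m)=m-1,\qquad N^*(3,m)=2m-2,\qquad N^*(4,m)=\Theta(m\,\alpha(m)).$$

**Remark 2.** Sampled, unforced, critically damped primitives with the same gains in all coordinates have $r=\nu=2$, for any number of degrees of freedom. With three goals, a closed convex set that is safe at chatter bound two is therefore safe for all signals.

Proposition 1 and Theorems 1, 2(i) and 3 are proved in the appendix.

## IV. Examples Showing Sharpness

**Example 1 (the threshold in Theorem 1).** Take $n=1$, $A=-\rho$ with $0<\rho<1$, equilibria $\pm1$, and $V_p=|x-x_p^*|^2$. Choose $\kappa=4N_0^2$ and $\mathcal B_p=\{|x-x_p^*|\le14N_0\}$. Then $\sqrt\omega=2N_0+2$ and $\sqrt\mu=1+1/N_0$. So $\mathcal M(\mu^{N_0}\omega)\subset[-12N_0,12N_0]$, and (3) holds. Switching at every step drives $|x_k|$ to $(1+\rho)/(1-\rho)=\nu$. The state leaves $\bigcap_p\mathcal B_p$ if $\nu\ge14N_0$.

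**Example 2 (proof of Theorem 2(ii)).** Identify $\mathbb R^2$ with $\mathbb C$, and put $b=\nu_0/3$ and $\ell=\sqrt{1+b^2}$. Let $A$ be multiplication by $e^{\tau(-1+ib)}$, and let the equilibria be the $m$th roots of unity. As $\tau\downarrow0$, we have $\nu\to2\ell<\nu_0$.

The spiral $e^{(-1+ib)s}$, $0\le s\le\infty$, has length $\ell$. Let $L$ be the supremum of the lengths of its inscribed polygons with at most $N_0+1$ edges. For $|\xi|=1$, (2) gives
$$H_\infty(\xi)\ge\tfrac{\nu}{2}\cos(\pi/m),\qquad H_{N_0}(\xi)\le L\le\min\{\ell,\,2N_0+2\}.$$
Over a parameter interval $J$, the arc exceeds its chord by $\int_J\ell e^{-s}(1-\cos(bs-\phi))\,ds$ for some $\phi$. If $J\cap[0,1]$ has length $y$, this excess is at least
$$\frac{\ell}{e}\Big(y-\frac2b\Big|\sin\frac{by}2\Big|\Big)\ge c\,\ell\,y\min\{1,b^2y^2\}.$$
The intervals with $y\ge1/(2N_0+2)$ cover at least half of $[0,1]$. Hence $\ell-L\ge c\,\ell\min\{1,b^2/N_0^2\}$, and
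$$\ell/L\ge1+c\min\{b/N_0,\,b^2/N_0^2\}.$$
Let $K$ be the centered disk of radius slightly larger than $L$, and take $\tau$ small and $m$ large. Lemma 1(ii) gives safety in $K$, whereas arbitrary switching reaches a radius as close to $\ell$ as desired. ∎

**Example 3 (the sum in $\nu$ cannot be a maximum).** Let $Ae_j=e_{j+1}$ for $j<r$ and $Ae_r=0$, with equilibria $\pm e_1$. Every term of $\nu$ equals one. For $\xi=(1,-1,1,\dots)$, (2) gives $H_\infty(\pm\xi)=2r-1$ and $H_{N_0}(\pm\xi)\le2N_0+2$. A slab therefore needs an enlargement of order $r/N_0$ when $r\ge8N_0$.

**Example 4 (the linear part must be common).** Let $x_p^*=(0,\pm1)$ and $f_p(x)=x_p^*+\rho\Pi_p(x-x_p^*)$, where $\Pi_p$ projects orthogonally onto the direction from $x_p^*$ to $(R,0)$. Each linear part has $\nu=2$. The distance to the active equilibrium contracts by $\rho$ at each step and grows by at most $2$ at each switch. So the disk of radius $2N_0+2$ is safe for large $N_{\rm a}$. For $\rho$ close to one, alternating the primitives brings the state near $(R,0)$, and $R$ is arbitrary.

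## V. Conclusion

For affine primitives with a common linear part and convex safe sets, the benefit of a rate limit decays quadratically once the chatter bound exceeds a constant multiple of $\nu$. Below that scale it can be as large as $\nu/N_0$. Sharpness is meant in the worst case for a given bound on $\nu$, and is not claimed for each spectrum. The absolute constants have not been optimized. For $r\ge5$, the bounds in Theorem 3 do not match in general.

## Appendix

### A. Proof of Proposition 1

We may assume the space is complex, since the complexification $\|x+iy\|=\sup_\theta\|x\cos\theta+y\sin\theta\|$ preserves operator norms. Write $\gamma_j=1-|z_j|$ and $\beta_j=|1-z_j|$. For a polynomial $P$, let $|P|_1$ be the sum of the moduli of its coefficients, so that $\|P(T)\|\le|P|_1$. Using this bound modulo an annihilating polynomial is the method of Nikolski [17], also used in [12].

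The first lemma removes a group of eigenvalues by waiting.

**Lemma 2.** *For every set $G$ of indices, there are an integer $0\le s\le C\sum_{j\in G}1/\gamma_j$ and a polynomial $E$ with $|E|_1\le1/8$ such that $\prod_{j\in G}(z-z_j)$ divides $z^s-E(z)$.*

*Proof.* If $G$ is empty, take $s=0$ and $E=0$. Otherwise let $G_i=\{j\in G:2^{i-1}<1/\gamma_j\le2^i\}$ for $i\ge0$. Put $n_i=|G_i|$, and let $i^*$ be the last index with $n_i>0$.

For a nonempty group, set $h_i=2^{i+2}$ and $k_i=2n_i+i^*-i+3$. List the numbers $z_j^{h_i}$, $j\in G_i$, as $w_1,\dots,w_{n_i}$. They have modulus at most $e^{-4}$.

Let $R_i(w)$ be the remainder of $w^{k_i}$ modulo $\prod_j(w-w_j)$. In Newton's interpolation formula, the coefficient of $\prod_{j\le l}(w-w_j)$ is the sum of all $\binom{k_i}{l}$ monomials of degree $k_i-l$ in $w_1,\dots,w_{l+1}$. Since $l<n_i\le k_i/2$,
$$|R_i|_1\le\sum_{l<n_i}\binom{k_i}{l}e^{-4(k_i-l)}2^l\le(3e^{-2})^{k_i}\le2^{-k_i}.$$
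Define $z^s-E(z)=\prod_i\big(z^{h_ik_i}-R_i(z^{h_i})\big)$ and $s=\sum_ih_ik_i$, both over the nonempty groups. This polynomial has the required divisor. Since $\sum_i2^{-k_i}\le1/16$, we have $|E|_1\le e^{1/16}-1<1/8$. Finally, $s\le C\sum_i2^in_i+C2^{i^*}\le C\sum_{j\in G}1/\gamma_j$. ∎

The second lemma handles eigenvalues near $1$. Its first step adapts the Blaschke-product argument behind Newman's inequality [18].

**Lemma 3.** *Let $\|S\|\le1$, and let $\prod_{j\in G}(z-z_j)$ annihilate $S$, where $\beta_j\le\beta\le1$ for $j\in G$. Put $\Sigma=\sum_{j\in G}\beta_j$. Then $\|S^t(I-S)\|\le C\beta$ for some integer $0\le t\le4\Sigma/\beta^2$.*

*Proof. Step 1: a resolvent bound.* The rational function
$$F(u)=u^{-2}\big((1+1/u)I-S\big)^{-1}$$
vanishes at infinity. Its poles, with multiplicity, are among the points $a=0$ and $a=1/(z_j-1)$, all of which have $\operatorname{Re}a\le0$. On the line $\operatorname{Re}u=1/\beta$, we have $|1+1/u|-1\ge1/(\beta|u|^2)$, so $\|F(u)\|\le\beta$.

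Let $a'=2/\beta-\bar a$ be the reflection of $a$ in this line. To the left of the line, the maximum principle gives
$$\|F(u)\|\le\beta\prod_a\frac{|u-a'|}{|u-a|}.$$
On $|u|=1/(2\beta)$, the factor for $a=0$ is at most $5$, and the factor for $z_j$ is at most $1+6\beta_j/\beta$. Cauchy's formula now yields, for every polynomial $P$,
$$\|P(S)\|\le3e^{6\Sigma/\beta}\max_{|z-1|=2\beta}|P(z)|. \tag{4}$$
If $\Sigma\le\beta$, take $P=1-z$ and $t=0$. The choice $t=0$ also works if $\beta\ge1/M$, where $M$ is the absolute constant fixed below. Assume from now on that $\Sigma>\beta$ and $\beta<1/M$.

*Step 2: a smoothing kernel.* Put $k=\lceil\Sigma/\beta\rceil\ge2$, $h=\lceil1/\beta\rceil$ and $t=kh\le4\Sigma/\beta^2$. Consider the Jackson kernel
$$\Phi(\theta)=c_\Phi\Big(\frac{\sin(h\theta/2)}{h\sin(\theta/2)}\Big)^{2k},\qquad\int_{-\pi}^{\pi}\Phi=1 .$$
It is a nonnegative trigonometric polynomial of degree at most $t$. The ratio in parentheses is at least $2/\pi$ on $[-\pi/h,\pi/h]$, so $c_\Phi\le\beta^{-1}(\pi/2)^{2k}$.

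Let $\theta$ be complex with $|\theta|\le3\beta$, and let $\phi$ be real with $6\beta\le|\phi|\le\pi$. Then $|\sin(h(\theta-\phi)/2)|\le e^3$ and $|\sin((\theta-\phi)/2)|\ge c|\phi|$. Hence $|\Phi(\theta-\phi)|\le\beta^{-1}(C_1\beta/|\phi|)^{2k}$ for an absolute constant $C_1\ge1$. With $M=e^5C_1$,
$$\int_{M\beta\le|\phi|\le\pi}|\phi|\,|\Phi(\theta-\phi)|\,d\phi\le M^2\beta e^{-10k}. \tag{5}$$

*Step 3: splitting $z^t(1-z)$.* Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put $g(\phi)=(1-e^{i\phi})\chi(\phi/(M\beta))$. Since $\int|g|\le C\beta^2$ and $\int|g''|\le C$, its Fourier coefficients satisfy $|\hat g_s|\le C\min\{\beta^2,s^{-2}\}$. Thus $\sum_s|\hat g_s|\le C\beta$.

Define the Laurent polynomial $L$ by $L(e^{i\theta})=\int_{-\pi}^{\pi}g(\phi)\Phi(\theta-\phi)\,d\phi$. Then $z^tL(z)$ is a polynomial with $|z^tL|_1\le C\beta$. The same convolution applied to $1-e^{i\phi}$ gives $1-\varphi e^{i\theta}$, where $\varphi=\int\Phi(\phi)\cos\phi\,d\phi$. By (5) at $\theta=0$, we have $|1-\varphi|\le C\beta$. Now write
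$$z^t(1-z)=z^tL(z)-(1-\varphi)z^{t+1}+z^t\big(1-\varphi z-L(z)\big).$$
At $S$, the first two terms have norm at most $C\beta$. On $|z-1|=2\beta$, we have $z=e^{i\theta}$ with $|\theta|\le3\beta$, and $|z|^t\le e^{4k}$. By (5), the third term is at most $M^2\beta e^{-6k}$ on this circle. By (4), its value at $S$ has norm at most $C\beta$. ∎

*Proof of Proposition 1.* The function $\Omega(t)=\|T^t(I-T)\|$ is nonincreasing. For $l\ge0$, apply Lemma 2 to the indices with $\beta_j>2^{-l}$, obtaining $s_l$ and $E_l$. The operator $T^{s_l}-E_l(T)$ has norm at most $2$, and it maps into the invariant subspace
$$\ker\prod_{\beta_j\le2^{-l}}(T-z_jI).$$
Apply Lemma 3 to the restriction of $T$ to this subspace, with $\beta=2^{-l}$, obtaining $t_l$. Splitting $T^{s_l}=(T^{s_l}-E_l(T))+E_l(T)$ gives
$$\Omega(t+s_l)\le C2^{-l}+\Omega(t)/8\qquad(t\ge t_l).$$
Set $\tau_0=0$ and $\tau_{l+1}=\tau_l+t_l+s_l$. By induction, $\Omega(\tau_l)\le C2^{-l}$. Therefore
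$$\sum_t\Omega(t)\le C\sum_l2^{-l}(s_l+t_l)\le C\sum_j\Big(\frac1{\gamma_j}\sum_{2^{-l}<\beta_j}2^{-l}+\beta_j\sum_{2^{-l}\ge\beta_j}2^l\Big)\le C\sum_j\Big(\frac{\beta_j}{\gamma_j}+1\Big).$$
Since $\beta_j\ge\gamma_j$, the proof is complete. ∎

### B. Proof of Theorem 1

Put $\varrho=\kappa^{1/a}$ and $s=(\omega/\kappa)^{1/a}\ge1$. By (3), $\mathcal M_p(\kappa)\subset\mathcal B_p$. The maximum of $V_q$ over $\mathcal M_p(\kappa)$ is attained on the boundary, where $V_p=\kappa$. Thus $\mu\ge s^a$.

Let $e=x_p^*-x_q^*\ne0$, with the labels chosen so that $\|e\|_{(q)}\ge\|e\|_{(p)}$. Evaluating $V_q$ at $x_p^*+\varrho e/\|e\|_{(p)}\in\mathcal M_p(\kappa)$ gives $\|e\|_{(q)}+\varrho\le s\varrho$. Hence $\|x_q^*-x_p^*\|_{(p)}\le(s-1)\varrho$ for all $p,q$.

Fix $p$. The Lyapunov inequality makes $A$ a contraction in $\|\cdot\|_{(p)}$. Every undisturbed solution satisfies
$$x_k-x_p^*=A^k(x_0-x_p^*)+\sum_{t<k}A^t(I-A)\big(x^*_{\sigma(k-1-t)}-x_p^*\big).$$
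By Proposition 1 and $N_0\ge C\nu$,
$$\|x_k-x_p^*\|_{(p)}\le s\varrho+N_0(s-1)\varrho\le s^{N_0+1}\varrho .$$
So $x_k\in\mathcal M(\mu^{N_0}\omega)$. By (3), this compact set lies in the interior of $\bigcap_q\mathcal B_q$. Disturbances move $x_k$ by at most $\delta\sum_t\|A^t\|$, so a small enough $\delta$ preserves safety. ∎

### C. Proof of Theorem 2(i)

Fix $\xi$, and let $v_t$ be as in (2). Use the seminorm $\|v\|=\max_{p,q}\langle v,x_p^*-x_q^*\rangle$, passing to a quotient so that it is a norm. For an interval $J$ of integers, write $v_J=\sum_{t\in J}v_t$. Put
$$W=\sum_t\|v_t\|,\qquad W_N=\sup\sum_J\|v_J\|,$$
where the supremum is over partitions of $\mathbb Z_+$ into at most $N+1$ intervals.

**Lemma 4.** *For $N\ge16$, we have $W-W_N\le C(\nu/N)^2W$.*

*Proof. Step 1: second differences.* Consider the vector sequences that obey the recurrence given by the minimal polynomial of $A$, with the norm $\sum_t\|\cdot\|$. The left shift $T$ is a contraction on this finite-dimensional space. Proposition 1 therefore applies to $\Omega(t)=\|T^t(I-T)\|$. By monotonicity, the numbers $\nu_j=2^j\Omega(2^{j-1})$, $j\ge1$, satisfy $\sum_j\nu_j\le C\nu$.

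Let $\Delta v_t=v_{t+1}-v_t$ and $F_k(t)=\sum_{s\ge t}\|\Delta^kv_s\|$. Then
$$F_{k+1}(2^j)\le2^{-j}\nu_jF_k(2^{j-1}). \tag{6}$$
For the windows $J_j=[2^j,2^{j+1})$, define
$$w_j=\sum_{t\in J_j}\|v_t\|,\qquad a_j=4^jF_2(2^j),\qquad b_j=\sum_{i\ge j-1}2^{j-i}a_i .$$
Since $v_t$ decays exponentially, summing differences from infinity gives, for $j\ge1$,
$$\sup_{t\ge2^{j-1}}\|v_t\|\le F_1(2^{j-1})\le\sum_{t\ge2^{j-1}}t\,\|\Delta^2v_t\|\le2^{1-j}b_j . \tag{7}$$

We claim that, for every $\eta>0$ and $j\ge1$,
$$a_j\le\tfrac14a_{j+1}+4\eta b_j+4\eta^{-2}\nu_j^2(w_j+w_{j+1}). \tag{8}$$
By (6) and (7), $a_j\le2\nu_jb_j$. This settles the case $\nu_j\le\eta$.

Otherwise put $h=\lceil\eta2^j/\nu_j\rceil\le2^j$. The vector $h^{-2}(v_{t+2h}-2v_{t+h}+v_t)$ is a weighted average of $\Delta^2v_t,\dots,\Delta^2v_{t+2h-2}$. It differs from $\Delta^2v_t$ by at most $\sum_{s=t}^{t+2h-3}\|\Delta^3v_s\|$. Summing over $t\in J_j$ gives
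$$F_2(2^j)-F_2(2^{j+1})\le4h^{-2}(w_j+w_{j+1})+2(h-1)F_3(2^j).$$
Multiply by $4^j$, and use (6) and $2a_{j-1}\le b_j$. This proves (8).

The sum $Z=\sum_{j\ge0}a_j^{1/3}$ is finite, and $B:=\sum_{j\ge1}b_j^{1/3}\le CZ$. Take cube roots in (8) and sum over $j$. Hölder's inequality and $a_0\le4W$ give
$$Z\le(4W)^{1/3}+(4^{-1/3}+C\eta^{1/3})Z+C\eta^{-2/3}\nu^{2/3}W^{1/3}.$$
Choosing a small absolute $\eta$, we obtain
$$B^3\le C\nu^2W. \tag{9}$$

*Step 2: cutting one window.* Define the *loss* of an interval $J$ as
$$\sum_{t\in J}\|v_t\|-\|v_J\|=\min_{\|\psi\|_*\le1}\sum_{t\in J}\big(\|v_t\|-\psi(v_t)\big).$$
The terms on the right are nonnegative, so passing to a subinterval cannot increase the loss.

Let $u$ be a finitely supported vector sequence on $\mathbb Z$. Partition $\mathbb Z$ into blocks of length $h$ with a uniformly random offset, and replace $u$ by its mean on each block. The expected result is
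$$\bar u_t=\sum_{|d|<h}\frac{h-|d|}{h^2}\,u_{t+d}.$$
By convexity of the norm, the expected total loss is at most $\sum_t\|u_t\|-\sum_t\|\bar u_t\|\le\sum_t\|u_t-\bar u_t\|$. The weights are symmetric, and
$$\sum_t\|u_{t+d}-2u_t+u_{t-d}\|\le d^2\sum_t\|\Delta^2u_t\|.$$
Hence some offset has total loss at most $(h-1)^2\sum_t\|\Delta^2u_t\|$.

For $j\ge3$, apply this to $u_t=\chi(t/2^j)v_t$, where $\chi$ is a fixed smooth function that equals $1$ on $[1,2]$ and is supported in $[3/4,3]$. The product rule and (7) give $\sum_t\|\Delta^2u_t\|\le C4^{-j}b_j$. For an integer $n_j\ge1$, take $h=\lceil2^j/n_j\rceil$ and intersect the blocks with $J_j$. This cuts $J_j$ into at most $n_j+1$ intervals, with total loss at most $Cb_j/n_j^2$.

*Step 3: distributing the cuts.* If $B=0$, then $v_t=0$ for $t\ge1$ and there is nothing to prove. Otherwise put $y=6B/N$ and $n_j=\lfloor b_j^{1/3}/y\rfloor$. Make each $t<8$ a singleton.

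Cut each window with $j\ge3$ and $n_j\ge1$ as in Step 2, losing at most $Cy^2b_j^{1/3}$. Merge each maximal run of the remaining windows into one interval. By (7), such a window contributes at most $w_j\le2b_j\le2y^2b_j^{1/3}$ to the loss.

The partition has at most $9+3\sum_jn_j\le9+N/2\le N+1$ intervals. Its loss is at most $Cy^2B\le CB^3/N^2$, and (9) completes the proof. ∎

*Proof of Theorem 2(i).* By Lemma 4, there is an integer $N_1$ with $\max\{16,\nu\}\le N_1\le C\nu$ such that $W\le2W_N$ for $N\ge N_1$. For these $N$, we get $W-W_N\le C(\nu/N)^2W_N$.

For $2\le N<N_1$, take a partition into at most $N_1+1$ intervals. Keep the $\lfloor N/2\rfloor$ intervals with the largest $\|v_J\|$, and merge the runs between them. This shows that $W_{N_1}\le C(N_1/N)W_N$. The same holds for $N=1$, since every $v_J$ is a difference of two tail sums, each of norm at most $W_1$. So $W\le C(\nu/N)W_N$ for $1\le N<N_1$.

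In both ranges, $W-W_{N_0}\le\varepsilon W_{N_0}$. By (2),
$$H_\infty(\xi)+H_\infty(-\xi)=W,\qquad H_{N_0}(\xi)+H_{N_0}(-\xi)\ge W_{N_0}.$$
Since $H_\infty(-\xi)\ge H_{N_0}(-\xi)$,
$$H_\infty(\xi)-H_{N_0}(\xi)\le W-W_{N_0}\le\varepsilon\big(H_{N_0}(\xi)+H_{N_0}(-\xi)\big).$$
As $\xi$ is arbitrary, $\mathcal R_\infty\subset\mathcal R_{N_0}+\varepsilon(\mathcal R_{N_0}-\mathcal R_{N_0})$. Lemma 1(i) gives $\mathcal R_\infty+\mathcal E\subset K+\varepsilon(K-K)$. The left side contains every solution that starts at rest. ∎

### D. Proof of Theorem 3

By Lemma 1, $N^*$ is the least $N$ with $\mathcal R_N=\mathcal R_\infty$. Indeed, if these sets differ, some reachable state lies outside $\mathcal R_N$. A large Euclidean ball then contains $\mathcal R_N$ in its interior and misses that state.

Write $\phi_p(t)=\langle v_t,x_p^*\rangle$. Say that a family of functions has *$E$ changes* if there are $E+1$ increasing points, each with a unique maximizing index, such that consecutive indices differ. A word with fewer than $E$ changes misses the maximizer at one of these points, and so loses a fixed positive amount in (2). Thus $E$ changes imply $N^*\ge E$.

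*Part (i).* Let $Aw=zw$ with $w\ne0$ and $z\notin[0,1)$. Choose a real $\xi$ and scale $w$ so that $\xi^\top w=1$. The equilibria $\pm(I-A)^{-1}\operatorname{Re}w$ give $\phi_\pm(t)=\pm\operatorname{Re}z^t$. This sequence takes both signs infinitely often.

*Upper bound in (ii).* Fix $\xi$ and a finite horizon. The $\phi_p$ obey a common recurrence of order at most $r$. Move its roots slightly so that they are distinct and positive. Then perturb the initial values so that there are no ties within the horizon.

Each difference $\phi_p-\phi_q$ is now a nonzero combination of at most $r$ real exponentials, and so has at most $r-1$ real zeros. The word of maximizers therefore contains no alternation of length $r+1$. It has at most $\mathrm{DS}_{r-1}(m)-1$ changes.

There are finitely many words on the horizon, so one such word remains optimal as the perturbation vanishes. Extend it as a constant and let the horizon tend to infinity. This gives $H_N=H_\infty$ for $N=\mathrm{DS}_{r-1}(m)-1$.

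*Lower bounds in (ii).* It suffices to find functions $y_1,\dots,y_m$ of a real variable that have $E$ changes and solve one constant-coefficient linear differential equation of order $r$ with real characteristic roots.

To see this, move the $E+1$ points slightly onto a grid $s_0+\tau\mathbb Z_+$. Write $y_p(s_0+s)=\xi^\top e^{sD}u_p$, where $D$ is the companion matrix. Set $A=\theta e^{\tau D}$ with $\theta>0$ small, and $x_p^*=(I-A)^{-1}u_p$. The spectrum of $A$ lies in $(0,1)$, and $\phi_p(t)=\theta^ty_p(s_0+\tau t)$ has $E$ changes.

For the first bound, let $g$ be a rescaled Chebyshev polynomial of degree $r-1$ that traverses $[1,m]$ exactly $r-1$ times. Put $y_p=2pg-p^2$. Wherever $g=p$, the unique maximizer is $p$. This gives $(r-1)(m-1)$ changes.

For the second bound, we use the theorem of Wiernik and Sharir [19]: there are $m$ line segments whose upper envelope changes from one segment to another at least $c\,m\,\alpha(m)$ times. Write them as graphs of affine functions $\ell_p$ on $[a_p,b_p]$. In each piece of the envelope, choose an abscissa that is not an endpoint and at which a single segment is highest. Define
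$$y_p(s)=\ell_p(s)-e^{M(a_p-s)}-e^{M(s-b_p)} .$$
These functions lie in the span of $1$, $s$, $e^{Ms}$ and $e^{-Ms}$. As $M\to\infty$, $y_p$ tends to $\ell_p$ on $(a_p,b_p)$ and to $-\infty$ outside $[a_p,b_p]$. For large $M$ the chosen points keep their maximizers, which settles $r=4$. Shor's quartic polynomials, reported in [16], give a comparable envelope in a five-dimensional space of functions.

Finally, take families $y_p$ and $\tilde y_p$ of orders $r_1$ and $r_2$. Translate them so that their chosen points are negative and positive, respectively. The family $e^{-Ms}y_p(s)+\tilde y_p(s)$ has order at most $r_1+r_2$, and for large $M$ it retains the changes of both. Combining $\lfloor r/4\rfloor$ copies completes the proof. ∎

## References

[1] S. Veer and I. Poulakakis, "Safe adaptive switching among dynamical movement primitives: Application to 3D limit-cycle walkers," arXiv:1810.00527.

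[2] S. Veer and I. Poulakakis, "Ultimate boundedness for switched systems with multiple equilibria under disturbances," arXiv:1809.02750.

[3] J. P. Hespanha and A. S. Morse, "Stability of switched systems with average dwell-time," *Proc. IEEE CDC*, 1999.

[4] M. Baradaran and A. R. Teel, "Omega-limit sets and robust stability for switched systems with distinct equilibria," *IFAC World Congress*, 2020.

[5] M. Della Rossa, L. N. Egidio, and R. M. Jungers, "Stability of switched affine systems: Arbitrary and dwell-time switching," *SIAM J. Control Optim.*, 2023.

[6] M. Della Rossa and A. Tanwani, "Converse Lyapunov results for stability of switched systems with average dwell-time," arXiv:2405.03560.

[7] L. S. Pontryagin, V. G. Boltyanskii, R. V. Gamkrelidze, and E. F. Mishchenko, *The Mathematical Theory of Optimal Processes*, 1962.

[8] M. Margaliot and D. Liberzon, "Lie-algebraic stability conditions for nonlinear switched systems and differential inclusions," *Systems Control Lett.*, 2006.

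[9] O. Dalin, A. Ovseevich, and M. Margaliot, "On the asymptotic switching density in time-optimal control of linear systems," arXiv:2609.07431.

[10] V. M. Veliov, "Second-order discrete approximation to linear differential inclusions," *SIAM J. Numer. Anal.*, 1992.

[11] A. J. Ijspeert, J. Nakanishi, H. Hoffmann, P. Pastor, and S. Schaal, "Dynamical movement primitives: Learning attractor models for motor behaviors," *Neural Computation*, 2013.

[12] O. Szehr, D. Reeb, and M. M. Wolf, "Spectral convergence bounds for classical and quantum Markov processes," arXiv:1301.4827.

[13] O. Szehr, "Eigenvalue estimates for the resolvent of a non-normal matrix," arXiv:1305.7208.

[14] S. Boyd and J. Doyle, "Comparison of peak and RMS gains for discrete-time systems," *Systems Control Lett.*, 1987.

[15] S. Hart and M. Sharir, "Nonlinearity of Davenport–Schinzel sequences and of generalized path compression schemes," *Combinatorica*, 1986.

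[16] P. K. Agarwal and M. Sharir, "Davenport–Schinzel sequences and their geometric applications," in *Handbook of Computational Geometry*, 2000.

[17] N. Nikolski, "Condition numbers of large matrices and analytic capacities," *St. Petersburg Math. J.*, 2006.

[18] D. J. Newman, "Derivative bounds for Müntz polynomials," *J. Approx. Theory*, 1976.

[19] A. Wiernik and M. Sharir, "Planar realizations of nonlinear Davenport–Schinzel sequences by segments," *Discrete Comput. Geom.*, 1988.
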